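\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate,hyperref}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ncal}{\mathcal{N}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\BC}{\operatorname{BC}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{The best separation of high-dimensional covariance matrices\\ at a given Fisher information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
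\maketitle

\begin{abstract}
Consider any family of distributions indexed by the $d\times d$ positive definite matrices whose Fisher information is at most $\theta$ times that of the centered Gaussians. We ask how well it can separate the worst pair of matrices with given relative eigenvalues, in the limit $d\to\infty$ with all further eigenvalues equal to one. For $\theta\le1$ and any eigenvalues, we find the best Hellinger distance exactly: it is attained by revealing a Gaussian sample with probability $\theta$. For the eigenvalues $s$ and $1/s$, a random number of Gaussian samples is optimal for every $\theta$, and the best total variation distance is $1-\Theta(s^{-\lfloor\theta\rfloor/2})$ as $s\to\infty$. Only the integer part of the information affects this exponent.
\end{abstract}

\section{Introduction}

The centered Gaussians are the standard family of distributions indexed by the set $\scal_d$ of positive definite $d\times d$ matrices. For $\Sigma_1,\Sigma_2\in\scal_d$, let $v_1,\dots,v_d$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2$, and put
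\[
\rho\coloneqq\Big(\sum_i(v_i-1)^2\Big)^{1/2},\qquad
\delta(\Sigma_1,\Sigma_2)\coloneqq\Big(\sum_i\log^2v_i\Big)^{1/2}.
\]
The second quantity is the affine-invariant Riemannian distance on $\scal_d$. For distributions $P,Q$ with densities $p,q$, the \emph{total variation distance} and the \emph{affinity} (or Bhattacharyya coefficient) are
\[
\TV(P,Q)\coloneqq1-\int\min\{p,q\},\qquad \BC(P,Q)\coloneqq\int\sqrt{pq}.
\]
The squared Hellinger distance is $1-\BC$, and
\begin{equation}\label{eq:lecam}
1-\BC\le\TV\le\sqrt{1-\BC^2}.
\end{equation}

Devroye, Mehrabian and Reddad~\cite{DMR} proved the dimension-free estimate
\begin{equation}\label{eq:dmr}
\tfrac1{100}\min\{1,\rho\}\le\TV(\ncal(0,\Sigma_1),\ncal(0,\Sigma_2))\le\tfrac32\min\{1,\rho\}.
\end{equation}
Later work treated different means~\cite{AAL} and gave an algorithm for approximating the distance~\cite{BFS}. We ask how far the lower bound in~\eqref{eq:dmr} can be improved by changing the distributions. Can some other family separate matrices better than the Gaussians do, without being more sensitive to small perturbations?

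A \emph{model} is a family $(P_\Sigma)_{\Sigma\in\scal_d}$ of distributions on a common measurable space. The space is arbitrary, and no invariance is assumed. The model has \emph{information at most $\theta$} if
\begin{equation}\label{eq:info}
1-\BC(P_{\Sigma_1},P_{\Sigma_2})\le\theta\,\delta(\Sigma_1,\Sigma_2)^2/16\qquad\forall\,\Sigma_1,\Sigma_2\in\scal_d.
\end{equation}
The affinity of the two Gaussians in~\eqref{eq:dmr} is
\[
\beta(v)\coloneqq\prod_i\Big(\frac{2\sqrt{v_i}}{1+v_i}\Big)^{1/2}=\prod_i\cosh\big(\tfrac12\log v_i\big)^{-1/2}\ge1-\delta^2/16,
\]
with equality to second order in $\delta$. Hence, for a model that is differentiable in quadratic mean, \eqref{eq:info} says that the Fisher information is everywhere at most $\theta$ times that of one Gaussian sample.

For example, let $N$ take values in $\{\lfloor\theta\rfloor,\lfloor\theta\rfloor+1\}$ with $\E N=\theta$, and reveal $N$ independent samples from $\ncal(0,\Sigma)$. This \emph{sampling model} has affinity $\E\beta^N=\ell_\beta(\theta)$, where
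\[
\ell_\beta(t)\coloneqq(n+1-t)\beta^n+(t-n)\beta^{n+1},\qquad n=\lfloor t\rfloor.
\]
It has information at most $\theta$, because $1-\beta^N\le N(1-\beta)$. It looks wasteful: for $\theta=1/2$, it reveals nothing half of the time, however far apart the matrices are. If the parameter were the mean, one would add noise instead, and distant parameters would remain almost perfectly distinguishable. We show that nothing of this kind is possible for covariances in high dimension.

Fix a list $v=(v_1,\dots,v_q)$ of positive numbers. For $d\ge q$, a pair $(\Sigma_1,\Sigma_2)$ in $\scal_d$ has \emph{type $v$} if the eigenvalues of $\Sigma_1^{-1}\Sigma_2$ are $v_1,\dots,v_q$ and $d-q$ ones. Define
\begin{align*}
a(\theta,v)&\coloneqq\lim_{d\to\infty}\ \inf\ \sup\ \BC(P_{\Sigma_1},P_{\Sigma_2}),\\
e(\theta,v)&\coloneqq\lim_{d\to\infty}\ \inf\ \sup\ \big(1-\TV(P_{\Sigma_1},P_{\Sigma_2})\big),
\end{align*}
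where the infimum is over models on $\scal_d$ with information at most $\theta$, and the supremum is over pairs of type $v$. Restricting a model to the matrices $\Sigma\oplus1$ shows that both sequences are nondecreasing in $d$, so the limits exist.

Our first result covers all types.

\begin{theorem}[Information at most one]\label{thm:one}
For every $0<\theta\le1$ and every type $v$,
\[
a(\theta,v)=1-\theta+\theta\beta(v).
\]
\end{theorem}

Taking $\theta=1$ shows that, among all models with no more information, the Gaussians asymptotically maximize the worst-case Hellinger distance for every type at once.

The theorem also limits every bound of the form~\eqref{eq:dmr}. Suppose that in each dimension some model with information at most $\theta\le1$ satisfies $\TV\ge F(\rho)$, with $F$ independent of $d$. The type $v=(1+\rho)$ has $1-\beta(v)\le\min\{1,\rho^2\}$, so Theorem~\ref{thm:one} and~\eqref{eq:lecam} give
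\[
F(\rho)\le\sqrt{2\theta}\,\min\{1,\rho\}\qquad\text{and}\qquad F(\rho)\le\sqrt{1-(1-\theta)^2}.
\]
Thus the cutoff in~\eqref{eq:dmr} cannot be postponed by lowering the information, and $F(\rho)$ cannot tend to one if $\theta<1$. The same proof gives a geometric statement.

\begin{corollary}[Maps into Hilbert space]\label{cor:hilbert}
Fix a type $v$ and a number $r>4\sqrt{1-\beta(v)}$. If $d$ is large enough, then every $1$-Lipschitz map from $(\scal_d,\delta)$ into a Hilbert space sends some pair of type $v$ to points at distance less than $r$.
\end{corollary}

The threshold is attained, for all $v$ at once, by $\sqrt8$ times the square root of the Gaussian density.

For larger $\theta$ we consider \emph{symmetric} types, which are those of the form $(s_1,1/s_1,\dots,s_q,1/s_q)$. The simplest one, $(s,1/s)$, arises when the variances of two independent coordinates are exchanged.

\begin{theorem}[Symmetric types]\label{thm:sym}
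We have $a(\theta,v)=\ell_{\beta(v)}(\theta)$, so the sampling model is optimal, in each of the following cases:
\begin{enumerate}[(i)]
\item $v$ is symmetric and $\theta$ is a positive integer;
\item $v=(s,1/s)$ and $\theta>0$ is arbitrary.
\end{enumerate}
\end{theorem}

For the total variation distance, we determine the distance from one up to a factor that does not depend on the sizes of the eigenvalues.

\begin{theorem}[Total variation distance for symmetric types]\label{thm:tv}
Let $\theta>0$, $n=\lfloor\theta\rfloor$, $z_0=\sqrt{(n+1)/\theta-1}$, and
$\kappa(\theta)\coloneqq\frac2\pi\big((n+1)\arctan z_0-\theta z_0\big)$.
Then $\kappa(\theta)>0$, and for every $s>0$,
\[
\kappa(\theta)\le\frac{e(\theta,(s,1/s))}{\big(2\sqrt s/(1+s)\big)^{n}}\le1.
\]
For any symmetric type $v$ with $2q$ entries, $e(\theta,v)/\beta(v)^n$ is at most one and is bounded below by a positive constant depending only on $\theta$ and $q$.
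\end{theorem}

For instance, information $1.99$ yields the same error exponent as a single Gaussian sample, whereas information $2$ doubles it. Also, $\kappa(1)=1-2/\pi>1/3$. So in high dimension, no model with information at most one reduces the Gaussian value of $1-\TV$ by a factor of three on all pairs of type $(s,1/s)$.

The closest earlier result we know of is that $\beta^\theta$ is a positive definite kernel on $\scal_d$ only if $\theta$ is an integer or $\theta>d-1$. This goes back to Gindikin~\cite{Gindikin}; see Sra~\cite{Sra} for the statement about kernels. It rules out one candidate for the affinity of a fractional sample, but gives no bound for the others. For kernels invariant under the whole general linear group, a gap at small $\theta$ is a form of Kazhdan's property (T)~\cite{BHV}, and invariant kernels in infinite dimension were studied by Nessonov~\cite{Nessonov} and Olshanski~\cite{Olshanski}. Our theorems assume no invariance, and the general linear group is not amenable, so one cannot simply average over it. The limit $d\to\infty$ is essential, since each fixed $\scal_d$ embeds coarsely into Hilbert space~\cite{Tessera}. Our proofs give no rate of convergence in $d$.

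\smallskip
\noindent\textbf{Open Problem.} Find $a(\theta,v)$ in the remaining cases with $\theta>1$, and find $e(\theta,v)$ exactly.
\smallskip

Section~\ref{sec:prelim} collects the known facts we use. Section~\ref{sec:reduction} shows that a suitable average of the affinity of any model is a mixture of characteristic functions of Gaussian quadratic forms. Sections~\ref{sec:one}, \ref{sec:sym} and~\ref{sec:tv} deduce the three theorems.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Triangular matrices.}
Let $U_n$ be the group of upper triangular $n\times n$ matrices with unit diagonal, and let $E_{ij}$ be the matrix units. For a linearly ordered set $\Lambda$, let $U(\Lambda)$ be the group of such matrices indexed by $\Lambda$ that have finitely many nonzero off-diagonal entries. The \emph{type} of $g\in U_n$ is the list of eigenvalues of $gg\T$, and we write $\beta(g)=\det((I+gg\T)/2)^{-1/2}$ for its value of $\beta$.

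Every list with product one is the type of some $g$. (This is a special case of the Weyl--Horn theorem.) Indeed, if $\Sigma\in\scal_n$ has determinant one, then some unit vector $u$ has $u\T\Sigma u=1$. Take $u$ as the last vector of an orthonormal basis. The Schur complement of the last diagonal entry has determinant one, so by induction $\Sigma=gg\T$ with $g\in U_n$ in a suitable orthonormal basis.

The Cayley transform $C\coloneqq(g+I)^{-1}(g-I)$ of $g\in U_n$ is strictly upper triangular. Since $(g+I)(I+CC\T)(g+I)\T=2(I+gg\T)$ and $\det(g+I)=2^n$, we have
\begin{equation}\label{eq:cayley}
\beta(g)=\det(I+CC\T)^{-1/2}.
\end{equation}

Write $A<B$ if every index in $A$ precedes every index in $B$. Suppose $g=I+D$, where $D$ is supported on $A\times B$ and $A<B$. Each nonzero singular value $b$ of $D$ gives two eigenvalues $s,1/s$ of $gg\T$, with $b=|\sqrt s-1/\sqrt s|\ge|\log s|$. The other eigenvalues equal one. Hence
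\begin{equation}\label{eq:shear}
\delta(I,gg\T)^2\le2\|D\|_F^2.
\end{equation}

\paragraph{Kernels.}
A \emph{$\theta$-kernel} is a sequence $K=(K_d)_{d\ge1}$, where $K_d$ is a real positive definite kernel on $\scal_d$ with $K_d(\Sigma,\Sigma)=1$ and $1-K_d\le\theta\delta^2/16$. The affinities of a sequence of models with information at most $\theta$ form a $\theta$-kernel. For a uniformly bounded sequence $K$ of real functions on $\scal_d\times\scal_d$, put
\[
K^*(v)\coloneqq\limsup_{d\to\infty}\ \sup\{K_d(\Sigma_1,\Sigma_2):(\Sigma_1,\Sigma_2)\text{ has type }v\}.
\]
By choosing a nearly optimal model in each dimension, we see that any lower bound on $K^*(v)$ valid for all $\theta$-kernels is a lower bound on $a(\theta,v)$.

\paragraph{Spreadable sequences.}
An infinite sequence of random vectors is \emph{spreadable} if all its subsequences have the same law. By the theorem of de Finetti and Ryll-Nardzewski~\cite[Theorem~1.1]{Kallenberg}, such a sequence is conditionally i.i.d., and in particular exchangeable.

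\paragraph{Density operators.}
A \emph{density operator} $\omega$ on $L^2(\R^N)$ is a positive operator of trace one. Let $x$ denote multiplication by the coordinates, and let $p=-\ii\nabla$. The characteristic function of $\omega$ is
\[
\chi_\omega(z)\coloneqq\tr\big(\omega\, e^{\ii z\cdot(x,p)}\big),\qquad z\in\R^{2N}.
\]
We call $\omega$ \emph{centered} if all components of $x$ and $p$ have finite second moment and mean zero under $\omega$. Its covariance is then the symmetric matrix $V$ defined by $z\T Vz=\Var(z\cdot(x,p))$, with blocks $V_{xx},V_{xp},V_{px},V_{pp}$. We use the following facts; see~\cite{Folland,Holevo} for the first three.

\begin{enumerate}[(F1)]
\item (Stone--von Neumann.) Let $x$ and $p$ be $N$-tuples of self-adjoint operators on a Hilbert space, each tuple strongly commuting, with $e^{\ii b\cdot p}\,x\,e^{-\ii b\cdot p}=x+b$ for all $b\in\R^N$. Then the space can be identified with $L^2(\R^N)\otimes\mathcal H'$ in such a way that $x$ and $p$ are the operators above, acting on the first factor.

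\item The function $\chi_\omega$ determines $\omega$, and $\chi_\omega(z)e^{-|z|^2/4}$ is the characteristic function of a probability distribution on $\R^{2N}$, called the Husimi distribution.

\item (Uncertainty.) If $\omega$ is centered, then $\Var(u\cdot x)\Var(b\cdot p+b'\cdot x)\ge(u\cdot b)^2/4$ for all $u,b,b'\in\R^N$. Thus $V_{xx}$ is invertible. Minimizing over $b'$ and taking $u=V_{xx}^{-1}b$ gives
\[
V_{pp}-V_{px}V_{xx}^{-1}V_{xp}\succeq V_{xx}^{-1}/4.
\]

\item (Hudson--Moody~\cite{HM}.) Let $\omega^{(n)}$, $n\ge1$, be permutation-invariant density operators on $L^2(\R^N)^{\otimes n}$ that are consistent under partial traces. Then there is a random density operator $\omega$ on $L^2(\R^N)$ with $\omega^{(n)}=\E\,\omega^{\otimes n}$ for all $n$.

\item (Cushen--Hudson~\cite{CH}; see~\cite{BDLR} for this form.) If $\omega$ is centered, then the density operators $\omega_m$ with characteristic functions $\chi_\omega(z/\sqrt m)^m$ converge in trace norm to the density operator $\omega_\infty$ with characteristic function $e^{-z\T Vz/2}$. By Fourier inversion, the integral kernel of $\omega_\infty$ satisfies
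\[
\omega_\infty(x+y/2,\,x-y/2)=\int w(x,p)e^{\ii p\cdot y}\,dp,
\]
where $w$ is the density of $\ncal(0,V)$.
\end{enumerate}

\section{The reduction to Gaussian quadratic forms}\label{sec:reduction}

We first define an average over pairs of a given type. It combines two standard devices: invariant means, as in~\cite{AMM}, and spreading limits, as in~\cite{BS}.

The group $U_d$ is nilpotent, so there is a right-invariant mean $\mathfrak m_d$ on its bounded functions. For $g\in U_n$ and $i_1<\dots<i_n\le d$, let $g[i]\in U_d$ act as $g$ on these coordinates and as the identity on the others. Fix a nonprincipal ultrafilter on the positive integers. For a uniformly bounded sequence $K$, define
\[
\varphi_K(g)\coloneqq\lim_{i_1}\cdots\lim_{i_n}\,\lim_d\ \mathfrak m_d\Big(h\mapsto K_d\big(hh\T,\ h\,g[i]\,g[i]\T h\T\big)\Big),
\]
with all limits taken along the ultrafilter. Inserting a row and column of the identity into $g$ does not change this value. So $\varphi_K$ is defined on $U(\Lambda)$ for every linearly ordered set $\Lambda$, and is invariant under increasing relabelings of the indices.

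Next, split $\{1,\dots,nm\}$ into $n$ consecutive blocks of size $m$. Let $J\colon\R^n\to\R^{nm}$ send the $i$th basis vector to $m^{-1/2}$ times the indicator of the $i$th block. The matrix $g_m\coloneqq I+J(g-I)J\T$ lies in $U_{nm}$ and is orthogonally conjugate to $g\oplus I$. Along the ultrafilter again, define
\[
\Phi_K(g)\coloneqq\lim_m\varphi_K(g_m).
\]
The map $K\mapsto\Phi_K(g)$ is linear and continuous in the supremum norm. Every pair of matrices in its definition has the type $v$ of $g$, so
\begin{equation}\label{eq:average}
\Phi_K(g)\le K^*(v).
\end{equation}

Call the law of a centered Gaussian vector $(X,Y)\in\R^N\times\R^N$ \emph{admissible} if
\[
\Cov(X)=I_N\qquad\text{and}\qquad\Cov(Y\mid X)\succeq I_N.
\]
Its \emph{cost} is $c\coloneqq\E|Y|^2\ge N$. For $g\in U_n$ with Cayley transform $C$, put
\[
\Psi(g)\coloneqq\E\cos\Big(\sum_{i<j}C_{ij}\,X_i\cdot Y_j\Big),
\]
where the $(X_i,Y_i)$ are independent copies of $(X,Y)$. We allow $N=0$, in which case $c=0$ and $\Psi=1$.

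\begin{proposition}\label{prop:main}
For every $\theta$-kernel $K$ there is a probability measure $\nu$ on admissible laws, of varying dimension $N$, such that
\[
\int c\,d\nu\le\theta\qquad\text{and}\qquad\Phi_K(g)=\int\Psi(g)\,d\nu\quad\text{for all $n$ and all }g\in U_n.
\]
\end{proposition}

The integer $N$ will arise as the rank of a matrix of operators, in the spirit of Howe's rank of a representation~\cite{Howe}. We set up these operators and then prove two lemmas.

Write $\varphi=\varphi_K$. By right invariance, the mean that defines $\varphi(g^{-1}g')$ equals the mean of $K_d$ at the pair $\big(hg[i](hg[i])\T,\,hg'[i](hg'[i])\T\big)$. Hence $\varphi$ is a real positive definite function. It satisfies $1-\varphi(g)\le\theta\,\delta(I,gg\T)^2/16$, so it is continuous on each $U_n$. By~\eqref{eq:shear},
\begin{equation}\label{eq:small}
1-\varphi(I+D)\le\theta\|D\|_F^2/8\qquad\text{if $D$ is supported on $A\times B$ with $A<B$.}
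\end{equation}

Let $\Lambda=L\cup M\cup R$, where $L<M<R$ are three copies of the positive integers. We write $M=\{1,2,\dots\}$. Let $G\subset U(\Lambda)$ be the subgroup of matrices whose $L\times L$ and $R\times R$ blocks are the identity. The GNS construction gives a unitary representation $\pi$ of $G$ with a cyclic unit vector $\xi$ such that $\varphi(g)=\langle\pi(g)\xi,\xi\rangle$. Define self-adjoint operators $W_{ij}$ by $\pi(I+tE_{ij})=e^{\ii tW_{ij}}$.

For $k\in\{0,1,\dots,\infty\}$, let $A_k=L\cup\{i\in M:i\le k\}$ and $B_k=\Lambda\setminus A_k$. The matrices $I+D$ with $D$ supported on $A_k\times B_k$ form an abelian normal subgroup of $G$. The entries of the array $W^k\coloneqq(W_{ij})_{i\in A_k,j\in B_k}$ therefore have a joint spectral measure, and we may take Borel functions of $W^k$. If $g_A,g_B$ are the diagonal blocks of $g\in G$ on $A_k$ and $B_k$, then $g(I+D)g^{-1}=I+g_ADg_B^{-1}$. Consequently,
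\begin{equation}\label{eq:conj}
\pi(g)F(W^k)\pi(g)^{-1}=F\big(g_A\T\,W^k\,(g_B^{-1})\T\big)
\end{equation}
for Borel functions $F$. The corner $Z\coloneqq W_{L\times R}$ is part of every $W^k$, and its functions commute with $\pi(G)$.

The vector $\xi$ turns each $W^k$ into a random array with characteristic function $D\mapsto\varphi(I+D)$. The law of a finite submatrix depends only on its numbers of rows and columns. Applying~\eqref{eq:small} to $tD$, dividing by $t^2$ and letting $t\to0$, we get from Fatou's lemma that
\begin{equation}\label{eq:moment}
\E\Big(\sum_{i,j}D_{ij}W_{ij}\Big)^2\le\theta\|D\|_F^2/4.
\end{equation}
The rank of an infinite array means the supremum of the ranks of its finite submatrices.

\begin{lemma}\label{lem:rank}
For every $k$, the joint spectral measure of $W^k$ is concentrated on the arrays with $\rank W^k=\rank Z<\infty$.
\end{lemma}

\begin{proof}
Fix finitely many columns in $R$, and let $w_1,w_2,\dots$ be the rows of $W_{M\times R}$ restricted to these columns. They are spreadable, hence conditionally i.i.d. Their conditional second moment matrix is
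\[
\Gamma=\lim_{n\to\infty}\frac1n\sum_{i\le n}w_iw_i\T,
\]
and almost surely the rows span its range. We regard $\Gamma$ as a Borel function of the array, equal to zero where the limit does not exist. With $\Gamma^+$ the pseudoinverse, put
\[
S=w_1\T\Gamma^+w_1,\qquad T=w_1\T\Gamma^+w_2.
\]
Conditional independence gives $\E S=\E T^2=\E\rank\Gamma$.

Let $h=I+tE_{12}$ with $t>0$. By~\eqref{eq:conj}, conjugation by $\pi(h)$ replaces $w_2$ by $w_2+tw_1$ and fixes the other rows. So it fixes $\Gamma$ and replaces $T$ by $T+tS$. The vector $\eta=\pi(h)^{-1}\xi$ satisfies $\|\eta-\xi\|\le t\sqrt\theta/2$ by~\eqref{eq:small}. For $f(u)=r\arctan(u/r)$ with $r>0$, we obtain
\[
\E f(T+tS)-\E f(T)=\langle f(T)\eta,\eta\rangle-\langle f(T)\xi,\xi\rangle
\le\frac{t\sqrt\theta}{2}\big(\|f(T)\eta\|+\|f(T)\xi\|\big).
\]
Divide by $t$ and let $t\to0$. Since $|f(u)|\le|u|$, this gives $\E[Sf'(T)]\le\sqrt{\theta\,\E T^2}$. Letting $r\to\infty$ yields $\E\rank\Gamma\le\theta$. Increasing the set of columns, we conclude that $\E\rank W_{M\times R}\le\theta$.

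The ranks of $W_{M\times R}$, $W^k$ and $Z$ have the same law, since each is the increasing limit of the ranks of $n\times n$ submatrices. Also $\rank Z\le\rank W^k$. Hence these two ranks are almost surely finite and equal. In other words, the spectral projection of the complementary set annihilates $\xi$. By~\eqref{eq:conj}, this projection commutes with $\pi(G)$. It is therefore zero, because $\xi$ is cyclic.
\end{proof}

We identify $L^2(\R^N)^{\otimes n}$ with $L^2(\R^{n\times N})$, and let $U_n$ act on it by $(\pi_N(g)F)(x)=F(g\T x)$.

\begin{lemma}\label{lem:product}
There are a random integer $N\ge0$ and a random centered density operator $\omega$ on $L^2(\R^N)$, with covariance $V$, such that $4\,\E\tr(V_{xx}V_{pp})\le\theta$ and
\[
\varphi(g)=\E\tr\big(\pi_N(g)\,\omega^{\otimes n}\big)\qquad\text{for all $n$ and all }g\in U_n.
\]
\end{lemma}

\begin{proof}
Partition the $L\times R$ arrays of finite rank into countably many Borel sets $\Omega$ with the following property. On $\Omega$ the rank is a constant $N$, and a fixed $N\times N$ submatrix, with rows $A\subset L$ and columns $B\subset R$, has a uniformly bounded inverse. The ranges of the projections $1_\Omega(Z)$ are orthogonal and invariant under $\pi(G)$. We treat each range separately, using the normalization $\xi_\Omega$ of $1_\Omega(Z)\xi$, and at the end we mix the results with weights $\|1_\Omega(Z)\xi\|^2$. If $N=0$, then $\pi$ is trivial on this range by Lemma~\ref{lem:rank}. So let $N\ge1$.

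\smallskip\noindent\textbf{Step 1: identifying the representation.}
For $i,j\in M$, define $N$-tuples of self-adjoint operators by
\[
x_i\T\coloneqq W_{\{i\}\times B}\,Z_{A\times B}^{-1},\qquad p_j\coloneqq W_{A\times\{j\}}.
\]
The $x_i$ are functions of $W^\infty$, so they strongly commute. The same holds for the $p_j$, which are functions of $W^0$. We have $e^{\ii b\cdot p_j}=\pi(I+\sum_{l\in A}b_lE_{lj})$. By~\eqref{eq:conj}, conjugation by this operator adds $b\T Z_{A\times B}$ to $W_{\{j\}\times B}$ and fixes the other rows of $W^\infty$. It thus sends $x_j$ to $x_j+b$ and fixes $x_i$ for $i\ne j$. By (F1), for each $n$ our space is $L^2(\R^{n\times N})\otimes\mathcal H'$, with $x_i$ and $p_i$, $i\le n$, acting in the standard way.

For $i<j$ in $M$, Lemma~\ref{lem:rank} says that the minor of $W^i$ with rows $A\cup\{i\}$ and columns $\{j\}\cup B$ vanishes. That is,
\begin{equation}\label{eq:xp}
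W_{ij}=W_{\{i\}\times B}\,Z_{A\times B}^{-1}\,W_{A\times\{j\}}=x_i\cdot p_j.
\end{equation}
So $\pi(I+tE_{ij})=e^{\ii t\,x_i\cdot p_j}$, and this operator substitutes $x_j+tx_i$ for $x_j$. These matrices generate $U_n$, whence $\pi(g)=\pi_N(g)\otimes\mathrm{Id}$ for $g\in U_n$. Let $\omega^{(n)}$ be the partial trace over $\mathcal H'$ of the projection onto $\xi_\Omega$. Then
\[
\langle\pi(g)\xi_\Omega,\xi_\Omega\rangle=\tr\big(\pi_N(g)\,\omega^{(n)}\big).
\]

\smallskip\noindent\textbf{Step 2: the product structure.}
Let $\tau\colon M\to M$ be strictly increasing, and extend it by the identity on $L\cup R$. Relabeling by $\tau$ is an endomorphism of $G$ that preserves $\varphi$. Hence $\pi(g)\xi\mapsto\pi(\tau g)\xi$ extends to an isometry that fixes $\xi$ and intertwines $\pi(g)$ with $\pi(\tau g)$. It also intertwines the corresponding spectral measures. So it commutes with the functions of $Z$, fixes $\xi_\Omega$, and intertwines $x_i,p_i$ with $x_{\tau(i)},p_{\tau(i)}$.

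It follows that the characteristic function of $(x_{i_1},p_{i_1},\dots,x_{i_n},p_{i_n})$ under $\xi_\Omega$ is the same for all $i_1<\dots<i_n$. The Husimi distributions of the $\omega^{(n)}$ are therefore the marginals of a spreadable sequence in $\R^{2N}$, and this sequence is exchangeable. By (F2), the $\omega^{(n)}$ are consistent and permutation-invariant. Now (F4) gives a random $\omega$ with $\omega^{(n)}=\E\,\omega^{\otimes n}$.

\smallskip\noindent\textbf{Step 3: moments.}
By~\eqref{eq:moment} and the bound on $Z_{A\times B}^{-1}$, the second moments under $\xi_\Omega$ of $m^{-1/2}\sum_{i\le m}x_i$ and $m^{-1/2}\sum_{i\le m}p_i$ are bounded in $m$. The case $m=1$ shows that $\omega$ almost surely has finite second moments. Under $\omega^{\otimes m}$, each of these two second moments is at least $m$ times the squared norm of the corresponding mean under $\omega$. Hence $\omega$ is almost surely centered.

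Finally, $x_1$ and $p_2$ are independent under $\omega^{\otimes2}$, so~\eqref{eq:xp} gives $\E\tr(V_{xx}V_{pp})=\|W_{12}\xi_\Omega\|^2$. After mixing over $\Omega$, the right side becomes $\|W_{12}\xi\|^2$, which is at most $\theta/4$ by~\eqref{eq:moment}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Fix $g\in U_n$ and a value of $(N,\omega)$ from Lemma~\ref{lem:product}, with $N\ge1$. Make an orthogonal change of variables in $\R^{nm}$ whose first $n$ coordinates are the normalized block sums. Then $\pi_N(g_m)$ becomes $\pi_N(g)\otimes\mathrm{Id}$. The partial trace of $\omega^{\otimes nm}$ onto these coordinates has characteristic function $\prod_{i\le n}\chi_\omega(z_i/\sqrt m)^m$, so it equals $\omega_m^{\otimes n}$. By (F5),
\[
\tr\big(\pi_N(g_m)\,\omega^{\otimes nm}\big)\longrightarrow\tr\big(\pi_N(g)\,\omega_\infty^{\otimes n}\big)=\int\omega_\infty^{\otimes n}(g\T u,u)\,du.
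\]
Substitute $x=(g\T+I)u/2$. The Jacobian is one, and $g\T u-u=2C\T x$. By the kernel formula in (F5), the last integral equals
\[
\E\exp\Big(2\ii\sum_{i<j}C_{ij}\,x_i\cdot p_j\Big),
\]
where now the $(x_i,p_i)$ are independent random vectors with law $\ncal(0,V)$.

Put $X_i=V_{xx}^{-1/2}x_i$ and $Y_i=2V_{xx}^{1/2}p_i$, so that $X_i\cdot Y_j=2x_i\cdot p_j$. The law of $(X_i,Y_i)$ is admissible by (F3), and its cost is $4\tr(V_{xx}V_{pp})$. Let $\nu$ be the distribution of this law as $(N,\omega)$ varies. Since $\varphi$ is real, Lemma~\ref{lem:product} and dominated convergence give $\varphi(g_m)\to\int\Psi(g)\,d\nu$.
\end{proof}

\section{Information at most one: proof of Theorem~\ref{thm:one}}\label{sec:one}

The first lemma shows that no admissible law gives more separation per unit cost than one Gaussian sample.

\begin{lemma}\label{lem:martingale}
For every admissible law and every $g\in U_n$, we have $1-\Psi(g)\le c\,(1-\beta(g))$.
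\end{lemma}

\begin{proof}
We may assume $N\ge1$. Write $\beta=\beta(g)$. By admissibility we may write $Y=Y'+Y''$, where $Y'$ is standard Gaussian and independent of the centered Gaussian vector $(X,Y'')$. Then $\E|Y''|^2=c-N$. Define
\[
H_j=\sum_{i<j}C_{ij}X_i,\qquad T_j=\frac12\sum_{l\le j}|H_l|^2,\qquad S_j=\sum_{l\le j}H_l\cdot Y_l'',
\]
with $S_0=T_0=0$. By~\eqref{eq:cayley}, $\E e^{-T_n}=\det(I+CC\T)^{-N/2}=\beta^N$. Integrating out the $Y_j'$ gives
\begin{equation}\label{eq:cos}
\Psi(g)=\E\big[e^{-T_n}\cos S_n\big]\ge\beta^N-\tfrac12\E\big[e^{-T_n}S_n^2\big].
\end{equation}

The vector $Y_j''$ is centered and independent of $(H_j,T_j,S_{j-1})$. Moreover, $\E[e^{-T_j}H_jH_j\T]$ is a multiple of $I_N$, since applying one orthogonal matrix to all the $X_i$ preserves their joint law. Therefore
\[
\E\big[e^{-T_j}S_j^2\big]=\E\big[e^{-T_j}S_{j-1}^2\big]+\frac{c-N}{N}\,\E\big[e^{-T_j}|H_j|^2\big].
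\]
We have $e^{-T_j}\le e^{-T_{j-1}}$ and
\[
e^{-T_j}|H_j|^2=2e^{-T_j}(T_j-T_{j-1})\le2\big(e^{-T_{j-1}}-e^{-T_j}\big).
\]
Summing over $j$ gives $\E[e^{-T_n}S_n^2]\le2\frac{c-N}{N}(1-\beta^N)$. With~\eqref{eq:cos}, this yields
\[
1-\Psi(g)\le\frac cN(1-\beta^N)\le c\,(1-\beta).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:alltypes}
For every $\theta>0$, every $\theta$-kernel $K$ and every type $v$, we have $K^*(v)\ge1-\theta(1-\beta(v))$.
\end{lemma}

\begin{proof}
If $\prod_iv_i=1$, then $v$ is the type of some $g\in U_q$. The claim then follows from~\eqref{eq:average}, Proposition~\ref{prop:main} and Lemma~\ref{lem:martingale}.

In general, let $t=\sum_i\log v_i$, and form $v^{(m)}$ by appending $m$ copies of $e^{-t/m}$ to $v$. This list has product one, and $\beta(v^{(m)})\to\beta(v)$. Given a pair $(\Sigma_1,\Sigma_2)$ of type $v^{(m)}$, simultaneous diagonalization gives a matrix $\Sigma_2'$ such that $(\Sigma_1,\Sigma_2')$ has type $v$ and $\delta(\Sigma_2,\Sigma_2')=|t|/\sqrt m$. By the Cauchy--Schwarz inequality,
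\[
|K_d(\Sigma_1,\Sigma_2)-K_d(\Sigma_1,\Sigma_2')|^2\le2\big(1-K_d(\Sigma_2,\Sigma_2')\big)\le\frac{\theta t^2}{8m}.
\]
Hence $K^*(v)\ge1-\theta(1-\beta(v^{(m)}))-|t|\sqrt{\theta/(8m)}$. Let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Lemma~\ref{lem:alltypes} gives the lower bound. For $\theta\le1$, the sampling model has affinity $1-\theta+\theta\beta(v)$ on every pair of type $v$, which gives the upper bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hilbert}]
Suppose the claim fails for arbitrarily large $d$. By restriction, for every $d$ there is a $1$-Lipschitz map $f_d$ that sends all pairs of type $v$ to points at distance at least $r$. For each $\theta>0$, the functions $\exp(-\theta\|f_d(\Sigma_1)-f_d(\Sigma_2)\|^2/16)$ form a $\theta$-kernel, because the Gaussian kernel on a Hilbert space is positive definite. Lemma~\ref{lem:alltypes} gives $e^{-\theta r^2/16}\ge1-\theta(1-\beta(v))$. Letting $\theta\to0$ yields $r^2\le16(1-\beta(v))$, a contradiction.
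\end{proof}

\section{Symmetric types: proof of Theorem~\ref{thm:sym}}\label{sec:sym}

Let $v=(s_1,1/s_1,\dots,s_q,1/s_q)$ and $\beta=\beta(v)$. Put $\mu_l=(s_l-1)^2/(4s_l)$ and
\begin{equation}\label{eq:g}
g=I+\sum_{l=1}^q2\sqrt{\mu_l}\,E_{l,q+l}\in U_{2q}.
\end{equation}
This matrix has type $v$, its Cayley transform is $(g-I)/2$, and $\beta=\prod_l(1+\mu_l)^{-1/2}$. The third part of the next lemma is needed only in Section~\ref{sec:tv}.

\begin{lemma}\label{lem:sym}
Let $g$ be given by~\eqref{eq:g}. For every $\theta>0$ and every $\theta$-kernel $K$:
\begin{enumerate}[(a)]
\item $\Phi_K(g)\ge\beta^\theta$;
\item if $q=1$, then $\Phi_K(g)\ge\ell_\beta(\theta)$;
\item for every integer $n\ge0$, we have $\displaystyle\Phi_K(g)\ge\frac{e^{-q(n+1)/2}}{n+1}\,(n+1-\theta)_+\,\beta^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\nu$ from Proposition~\ref{prop:main}. For an admissible law, let $\gamma_1,\dots,\gamma_N$ be the eigenvalues of $\Cov(Y)$. Each is at least one, and their sum is $c$. The vectors $X_1,\dots,X_q,Y_{q+1},\dots,Y_{2q}$ are independent, so
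\begin{equation}\label{eq:product}
\Psi(g)=\prod_{l=1}^q\prod_{k=1}^N(1+\gamma_k\mu_l)^{-1/2}.
\end{equation}

(a) Bernoulli's inequality gives $1+\gamma_k\mu_l\le(1+\mu_l)^{\gamma_k}$, so $\Psi(g)\ge\beta^c$. Integrate with respect to $\nu$ and apply Jensen's inequality.

(b) The function $\ell_\beta$ is convex and nonincreasing. By Jensen's inequality, it suffices to prove $\Psi(g)\ge\ell_\beta(c)$. This is an equality if $N=0$. Otherwise, let $m=\lfloor c\rfloor\ge N$ and $\mu=\mu_1$. Pad the list of the $\gamma_k$ with $m-N$ zeros. The inequality between the arithmetic and geometric means gives $\Psi(g)\ge f(c)$, where
\[
f(t)\coloneqq(1+t\mu/m)^{-m/2}.
\]
The function $f$ is convex, $f(m)=\beta^m$, and
\[
f'(m)=-\beta^m\,\frac{1-\beta^2}{2}\ge-\beta^m(1-\beta).
\]
Hence $f(c)\ge\beta^m-(c-m)\beta^m(1-\beta)=\ell_\beta(c)$.

(c) Since $1+\gamma_k\mu_l\le e^{\gamma_k}(1+\mu_l)$, formula~\eqref{eq:product} gives $\Psi(g)\ge e^{-qc/2}\beta^N$. If $c<n+1$, then $N\le n$, and so $\Psi(g)\ge e^{-q(n+1)/2}\beta^n$. By Markov's inequality, $\nu\{c<n+1\}\ge(n+1-\theta)_+/(n+1)$.
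\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
The sampling model shows that $a(\theta,v)\le\ell_\beta(\theta)$. In case~(i) we have $\ell_\beta(\theta)=\beta^\theta$, and the reverse inequality follows from~\eqref{eq:average} and Lemma~\ref{lem:sym}(a). In case~(ii) it follows from~\eqref{eq:average} and Lemma~\ref{lem:sym}(b).
\end{proof}

\section{The total variation distance: proof of Theorem~\ref{thm:tv}}\label{sec:tv}

Let $v$ be symmetric, $\beta=\beta(v)$ and $n=\lfloor\theta\rfloor$. The model consisting of $n$ Gaussian samples has information at most $\theta$. By~\eqref{eq:lecam}, it satisfies $1-\TV\le\beta^n$ on pairs of type $v$. This proves the upper bounds.

For the lower bounds, \eqref{eq:lecam} would lose a factor of two in the exponent. Instead we write $1-\TV$ as an average of kernels, using the known Fourier representation of $\min\{p,q\}$ (see, e.g., \cite{VZ}). For distributions $P,Q$ with densities $p,q$ and for $z\in\R$, define
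\[
\BC_z(P,Q)\coloneqq\int_{\{pq>0\}}\sqrt{pq}\,\cos\Big(\frac z2\log\frac pq\Big)=\operatorname{Re}\big\langle p^{(1+\ii z)/2},\,q^{(1+\ii z)/2}\big\rangle.
\]
This does not depend on the dominating measure, and it is a positive definite kernel equal to one on the diagonal. The map $u\mapsto u^{1+\ii z}$ is $\sqrt{1+z^2}$-Lipschitz on $[0,\infty)$, so
\begin{equation}\label{eq:twist}
1-\BC_z\le(1+z^2)(1-\BC).
\end{equation}
Let $\zeta$ be a standard Cauchy random variable. Since $\E\cos(t\zeta)=e^{-|t|}$ and $\min\{p,q\}=\sqrt{pq}\,e^{-|\log(p/q)|/2}$, we have
\begin{equation}\label{eq:cauchy}
1-\TV(P,Q)=\E\,\BC_\zeta(P,Q).
\end{equation}
Moreover, $|\BC_z|\le1$, and $\BC_z$ is $1$-Lipschitz in $z$ because $\sqrt{pq}\,|\log(p/q)|\le|p-q|$. Thus the right side of~\eqref{eq:cauchy} is a limit of finite convex combinations of the $\BC_z$, uniformly in $P$ and $Q$.

Now take any sequence of models with information at most $\theta$, one in each dimension. Let $K$ be the sequence of their functions $1-\TV$, and let $K^z$ be the sequence of their functions $\BC_z$. By~\eqref{eq:twist}, $K^z$ is a $\theta(1+z^2)$-kernel. Take $g$ from~\eqref{eq:g}. The average $\Phi$ is linear and continuous in the supremum norm, so~\eqref{eq:average} and~\eqref{eq:cauchy} give
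\[
K^*(v)\ge\Phi_K(g)=\E\,\Phi_{K^\zeta}(g).
\]

Suppose $v=(s,1/s)$, so that $\beta=2\sqrt s/(1+s)$. For $t\ge n$ we have $\ell_\beta(t)\ge(n+1-t)_+\,\beta^n$. Hence Lemma~\ref{lem:sym}(b) gives
\[
\frac{K^*(v)}{\beta^n}\ge\E\big(n+1-\theta(1+\zeta^2)\big)_+
=\frac2\pi\int_0^{z_0}\Big(\frac{n+1}{1+z^2}-\theta\Big)dz=\kappa(\theta).
\]
The integral is positive because $\theta<n+1$. For a general symmetric type, Lemma~\ref{lem:sym}(c) gives in the same way
\[
\frac{K^*(v)}{\beta^n}\ge\frac{e^{-q(n+1)/2}}{n+1}\,\kappa(\theta).
\]
Finally, choose the model in dimension $d$ to be within $1/d$ of the infimum defining $e(\theta,v)$. Then $K^*(v)=e(\theta,v)$, and the theorem follows.\qed

\end{document}
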